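# FDR CONTROL BEYOND ROOT-$n$ SPARSITY FOR REGRESSION AND ISING NEIGHBORHOODS: MINIMAX THRESHOLDS AND PLANTED CLIQUE BARRIERS

Claude

*Autonomous unpublished manuscript*

We determine how strong $k$ signals must be for most of them to be found with false discovery rate (FDR) control, when the model is not sparse enough for root-$n$ confidence intervals. We treat linear and logistic regression with a well-conditioned sub-Gaussian design of unknown law, and the edges at one vertex of a high-temperature Ising model. The FDR level is below $1/8$ and the sparsity bound $s$ is known. The numbers $s$, $k$ and the dimension $p$ are powers of $n$ with $\sqrt n\ll s\ll n$, $k\ll s$ and $p\gg s^2$.

With $\lambda=\sqrt{\log (p)/n}$ and $\delta=s\log (p)/n$, the minimax signal strength has order $\lambda+\delta/\sqrt k$. A polynomial-time procedure, which uses a new semidefinite one-step estimator, needs strength of order $\lambda+\min\{\delta k^{-1/4},\sqrt{\delta/k}\}$ if the signals are the only nonzero coefficients. It needs $\min\{\delta,\sqrt{\delta/k}\}$ if weak coefficients may accompany them. Under the bipartite and the ordinary planted clique conjectures, respectively, neither rate can be improved by a power of $n$ in polynomial time. The ordinary conjecture also implies that, in the same regime and for every $2<r<\infty$, no polynomial-time estimator attains the minimax $\ell_r$ rate, even for well-conditioned Gaussian designs.

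*AMS subject classifications:* Primary 62J15, 62C20; secondary 62H22, 68Q17.

*Keywords and phrases:* False discovery rate, Ising models, one-step estimator, semidefinite programming, computational lower bounds.

## 1. Introduction.

**1.1. Backgrounds.** In a pairwise graphical model, the neighbors of a vertex are the variables that enter its regression on all the others. This regression is logistic for the Ising model [26] and linear for the Gaussian model. A reported list of neighbors, or of relevant covariates, is commonly required to have a small false discovery rate [5].

Wei, Lei and Zhang [30] approach this task through the joint likelihood. They approximate the normalizing constant by Markov chain Monte Carlo, fit the model with an Elastic-net penalty, and correct each coordinate by one step along a decorrelated score [25]. The corrected estimates are then turned into mirror statistics or e-values. Their inference assumes that the parameter and the decorrelating vector have boundedly many nonzero entries.

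**1.2. The High Dimensional Background.** Debiased estimators [18, 28, 33] are asymptotically normal when the sparsity $s$ is $o(\sqrt n/\log p)$. If the law of the design is unknown, this restriction cannot be removed in general: the minimax length of a confidence interval for one coefficient has order $n^{-1/2}+s\log(p)/n$ [10, 27]. Consistent estimation, in contrast, needs only $s=o(n/\log p)$.

The standard FDR guarantees use one of three kinds of assumption.

- The coefficients, or the rows of the inverse Hessian, have sparsity below $\sqrt n$ [16, 20, 21, 30].
- A screening step retains the relevant variables, which in effect excludes weak coefficients [3, 12].
- The law of the covariates is known [11].

We ask what is possible without any of them.

**1.3. Motivation and Contribution.** The e-value argument of [30, Assumption 9 and Theorem 6.3] involves the null hypotheses only through an average. This suggests that FDR control may survive where individual tests fail, because a list of $k$ discoveries can absorb a proportional number of badly biased estimates. The quantity that matters is then the $k$-th largest error of an estimator.

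We always require FDR control over all $s$-sparse models, and we consider two requirements on power. In *certification*, the procedure must find most of $k$ signals when they are the only nonzero coefficients. In *discovery*, it must do so when weak coefficients are present as well. Put $\lambda=\sqrt{\log(p)/n}$ and $\delta=s\lambda^2$. Under Assumptions 1–3, the signal strengths required are as follows.

| | any procedure | polynomial time |
|---|---|---|
| certification | $\lambda+\delta k^{-1/2}$ | $\lambda+\min\{\delta k^{-1/4},\sqrt{\delta/k}\}$ |
| discovery | $\lambda+\delta k^{-1/2}$ | $\min\{\delta,\sqrt{\delta/k}\}$ |

The first column is sharp up to constants. The upper bounds in the second column are unconditional. They are sharp up to factors $n^{o(1)}$ under the bipartite planted clique conjecture for certification, and under the ordinary one for discovery. We draw three consequences.

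1. Signals of size $C\lambda$ can be certified exactly when $s\lesssim k^{1/2}\sqrt{n/\log p}$, and a semidefinite program certifies them when $s\lesssim k^{1/4}\sqrt{n/\log p}$. The root-$n$ barrier can therefore be crossed in polynomial time.
2. Control of the family-wise error rate (FWER) still needs signals of order $\delta$ when $k\delta^2\to0$. Thus FDR gains a power of $n$ over FWER when $k$ grows. In the Gaussian sequence model, under the same scaling, the gain is a constant factor [1].
3. Under the planted clique conjecture, sparse linear regression with a well-conditioned Gaussian design has a computational gap in $\ell_r$ loss for every $2<r<\infty$. There is no such gap at $r=2$ or $r=\infty$.

The closest earlier work is the following. Javanmard and Montanari [17] used the fact that few coordinates are badly biased to control the average type I error when the precision matrix is sparse. Xie and Huang [31] give evidence of a computational barrier for testing one linear functional. Computational lower bounds for sparse prediction [9, 19, 34] use ill-conditioned designs. To our knowledge, the dependence on $k$ in the table and the gap in $\ell_r$ loss are new.

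We borrow several tools. Choosing debiasing weights by a convex program is due to [18], see also [2], and groups of coordinates are debiased jointly in [23]. Our semidefinite constraint is the dual certificate for sparse eigenvalues from [6, 13], which we use to select the weights. The prior with many weak common neighbors comes from [10, 27]. Our reduction uses the Gaussianization of [22] and the cloning step of [8], and it is related to the hardness of sparse canonical correlation analysis [15].

The results concern one regression, or the edges at one vertex. We do not determine the thresholds for the whole edge set, and we do not optimize constants.

**1.4. Outline.** Section 2 gives the models and assumptions. Section 3 constructs the one-step estimators, and Section 4 turns them into FDR procedures. Section 5 contains the lower bounds and Section 6 treats $\ell_r$ estimation. The proofs are in the appendices.

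## 2. Preliminaries.

Write $[p]=\{1,\dots,p\}$. For a vector $v$, let $|v|_{(\ell)}$ be its $\ell$-th largest absolute entry, and let $\|v\|_{2,t}$ be the Euclidean norm of its $t$ largest absolute entries. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

Constants $c,C,C_1,\dots$ are positive and do not depend on $n$ or on the distribution. An event holds *with high probability* (w.h.p.) if its probability tends to one uniformly over the class in question. We use standard bounds for sub-Gaussian vectors and Bernstein's inequality as in [29].

**2.1. The Regression Model.** We observe $2n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$. The link $\psi$ is either $\psi(t)=t$ or $\psi(t)=\tanh t$. The second choice includes logistic regression with $Y=\pm1$. The link, a constant $K\ge2$ and the bound $s$ are known.

**ASSUMPTION 1.** We have $Y=\psi(X^T\theta^*)+\varepsilon$ with $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le K$, and $E[e^{t\varepsilon}\mid X]\le e^{K^2t^2/2}$ for all real $t$.

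**ASSUMPTION 2.** For all $v$, we have $Ee^{v^TX}\le e^{K^2\|v\|_2^2/2}$ and $E(v^TX)^2\ge\|v\|_2^2/K^2$.

**ASSUMPTION 3.** We have $s=\lfloor n^{a_s}\rfloor$, $k=\lfloor n^{a_k}\rfloor$ and $p=\lfloor n^{a_p}\rfloor$, with fixed rational exponents satisfying
$$1/2<a_s<1,\qquad 0\le a_k<a_s,\qquad a_p>2a_s .$$

Assumption 3 is in force throughout. It implies $\delta\to0$ and $\lambda=o(\delta)$.

**2.2. Graphical Models as Special Cases.** Let $\nu$ be $N(0,1)$ or the uniform law on $\{\pm1\}$. Index $Z=(Y,X)$ by $0,\dots,p$. For a symmetric matrix $J$, put
$$P_J(dz)\propto \exp(z^TJz/2)\,\nu^{\otimes(p+1)}(dz).$$
Let $\mathcal G$ consist of the laws $P_J$ with $\|J\|\le1/8$ and at most $s$ nonzero off-diagonal entries in each row. In the Ising case, $\psi=\tanh$ and $\theta_j^*=J_{0j}$. In the Gaussian case, $\psi$ is linear and $\theta^*_j=J_{0j}/(1-J_{00})$.

**LEMMA 2.1** (Appendix A.1). *Every law in $\mathcal G$ satisfies $Ee^{v^TZ}\le e^{\|v\|_2^2}$ for all $v$, and it satisfies Assumptions 1 and 2 with $K=2$.*

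From now on, $\mathcal P$ is any class that contains $\mathcal G$ and whose members satisfy Assumptions 1 and 2 with the corresponding link. Our upper bounds use only these two assumptions. Our lower bounds use only laws in $\mathcal G$.

**2.3. General Setting for FDR Control.** Fix $q\in(0,1/8)$. A procedure returns a set $\hat S\subseteq[p]$, with
$$\mathrm{FDP}=\frac{\#\{j\in\hat S:\theta_j^*=0\}}{\max\{|\hat S|,1\}},\qquad \mathrm{FDR}=E(\mathrm{FDP}).$$
It is *valid* if $\limsup_n\sup_{\mathcal P}\mathrm{FDR}\le q$. For $\mu>0$, let $S_\mu=\{j:|\theta_j^*|\ge\mu\}$. The procedure *succeeds* if $|\hat S\cap S_\mu|\ge(1-q)|S_\mu|$.

A valid procedure achieves

- *discovery at strength $\mu$* if it succeeds w.h.p. over the laws in $\mathcal P$ with $|S_\mu|\ge k$;
- *certification at strength $\mu$* if it succeeds w.h.p. over the laws in $\mathcal P$ with $|S_\mu|=\|\theta^*\|_0=k$.

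Discovery implies certification, and certification at one strength implies it at every larger strength. Define
$$\mu_{\rm stat}=\lambda+\frac{\delta}{\sqrt k},\qquad \mu_{\rm cert}=\lambda+\min\Big\{\frac{\delta}{k^{1/4}},\sqrt{\frac\delta k}\Big\},\qquad \mu_{\rm disc}=\min\Big\{\delta,\sqrt{\frac\delta k}\Big\}.$$

**2.4. The Planted Clique Assumptions.** As is customary in statistical reductions, algorithms may use real arithmetic, elementary functions, and uniform or Gaussian random numbers at unit cost. The *advantage* of a test is the absolute difference between its acceptance probabilities under two hypotheses.

**ASSUMPTION 4** (planted clique [6, 8]). Fix $\epsilon>0$ and let $\omega\le N^{1/2-\epsilon}$. Every randomized polynomial-time test has vanishing advantage between $G(N,1/2)$ and the same graph with a clique planted on $\omega$ uniformly chosen vertices.

**ASSUMPTION 5** (bipartite planted clique [7]). Fix $\epsilon>0$. Let $\log d\asymp\log N$, $\kappa\le d^{1/2-\epsilon}$ and $m\le N^{1/2-\epsilon}$. Every randomized polynomial-time test has vanishing advantage between a uniform $d\times N$ sign matrix and the same matrix with a uniformly chosen $\kappa\times m$ submatrix set to $+1$.

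These are unproved conjectures, and we use them only where they are named.

## 3. Error Profiles via Balanced One-step Estimators.

In this section, we bound all the ordered errors of an estimator at once. Let $\tilde\theta$ estimate $\theta^*_{\mathcal T}$ for a set $\mathcal T\subseteq[p]$ of size $D$. A nonincreasing function $\rho$ on $(0,\infty)$ is an *error profile* of $\tilde\theta$ if
$$|\tilde\theta-\theta^*_{\mathcal T}|_{(\ell)}\le\rho(\ell)\qquad(1\le\ell\le D).$$

On the first $n$ observations, minimize $\mathcal L(\theta)+C_1\lambda\|\theta\|_1$, where
$$\mathcal L(\theta)=\frac1n\sum_i\{\Psi(X_i^T\theta)-Y_iX_i^T\theta\},\qquad \Psi'=\psi .$$
It is enough to satisfy the optimality conditions up to $C_1\lambda/4$ in the maximum norm. Keep the $s$ largest absolute entries and call the result $\hat\theta$. The next lemma is of a standard kind [24].

**LEMMA 3.1** (Appendix A.2). *For a large enough $C_1$, w.h.p. $\|\hat\theta-\theta^*\|_2\le C\lambda\sqrt{\|\theta^*\|_0}$.*

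Let $(\mathbf Y,\mathbf X)$ denote the other $n$ observations, and put $\Lambda=\operatorname{diag}(\psi'(\mathbf X\hat\theta))$. Let $\Pi$ be the $D\times p$ matrix that extracts the coordinates in $\mathcal T$. For weights $\Gamma\in\mathbb R^{n\times D}$, define the one-step estimator and its imbalance by
$$\tilde\theta=\Pi\hat\theta+\frac1n\Gamma^T\{\mathbf Y-\psi(\mathbf X\hat\theta)\},\qquad R=\frac1n\Gamma^T\Lambda\mathbf X-\Pi. \tag{1}$$
The leading bias is $-R(\hat\theta-\theta^*)$. We choose the columns of $\Gamma$ jointly, so that this bias cannot be large in many coordinates at the same time. We use two convex feasibility programs.

*The order-$L$ program.* Take $\mathcal T=[p]$ and $1\le L\le s$. Let $\mathcal U_L$ be the set of unit vectors proportional to a vector in $\{0,\pm1\}^p$ with at most $L$ nonzero entries. Find $\Gamma$ such that
$$\|\Gamma u\|_2\le C_2\sqrt n,\qquad \|R^Tu\|_{2,2s}\le C_2\sqrt\delta\qquad(u\in\mathcal U_L). \tag{2}$$

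*The semidefinite program.* Take $\mathcal T=\{j:|\hat\theta_j|>\lambda\}$, so that $D\le s$. If $D\ge1$, find $\Gamma$ and a symmetric $p\times p$ matrix $B$ such that
$$\|\Gamma\|\le C_2\sqrt n,\qquad R^TR\preceq\frac{C_2D}{n}I_p+B,\qquad \|B\|_{\max}\le C_2\sqrt D\,\lambda^2. \tag{3}$$
By Schur complements, (3) is a system of linear matrix inequalities.

**LEMMA 3.2** (Appendix A.3). *For a large enough $C_2$, both programs are feasible w.h.p., even with $C_2$ replaced by $C_2/2$.*

Because of this slack, the ellipsoid method w.h.p. solves (2) in time $p^{O(L)}$ and (3) in polynomial time. A routine that exceeds its time bound returns zero.

**THEOREM 3.1** (Appendix A.4). *Under Assumptions 1–3, there is a constant $C_3$ for which w.h.p. the following are error profiles:*

1. *$C_3\sqrt{\delta/x}$, for $\hat\theta$;*
2. *$C_3\big(\lambda+\delta/\sqrt{\min\{x,L\}}\big)$, for the estimator (1) with weights from (2);*
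3. *$C_3\big(\lambda+D^{1/4}\delta/\sqrt x\big)$, for the estimator (1) with weights from (3).*

**REMARK 3.1.** The case $L=1$ is essentially coordinatewise debiasing [18]. It bounds the Euclidean norm of the bias on $D$ coordinates by $C\sqrt D\,\delta$. Program (3) improves this to $CD^{1/4}\delta$. The gain comes from inner products between columns of $R$, which fluctuate on the scale $\sqrt D/n$ although the squared lengths of the columns have order $D/n$. No sparsity of the inverse Hessian is used.

## 4. False Discovery Rate Control via Error Profiles.

An error profile gives a step-up rule.

> **Algorithm 1** FDR control via an error profile
>
> 1: Take an estimator $\tilde\theta$ on $\mathcal T$, a function $\rho$ and a level $q'\in(0,1)$.
>
> 2: For each integer $t\ge1$, put $S(t)=\{j\in\mathcal T:|\tilde\theta_j|>\rho(q't)\}$.
>
> 3: Return $S(t)$ for the largest $t$ with $|S(t)|\ge t$, or the empty set if there is none.

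**LEMMA 4.1** (Appendix B.1). *If $\rho$ is an error profile of $\tilde\theta$, then Algorithm 1 has $\mathrm{FDP}\le q'$. Given any $k_1\ge1$ coordinates in $\mathcal T$ with $|\theta_j^*|>2\rho(q'k_1/2)$, it misses at most $q'k_1$ of them.*

> **Algorithm 2** FDR control in polynomial time
>
> 1: Compute $\hat\theta$, the order-one estimator and the semidefinite estimator.
>
> 2: Run Algorithm 1 on each at level $q/3$, with its profile from Theorem 3.1.
>
> 3: Return the union of the three sets.

**THEOREM 4.1** (Appendix B.2). *Suppose that Assumptions 1–3 hold.*

1. *Algorithm 1 at level $q$, with the order-$L$ estimator, runs in time $p^{O(L)}$ and achieves discovery at strength $C(\lambda+\delta/\sqrt{\min\{k,L\}})$. For $L=s$, this strength is $C\mu_{\rm stat}$.*
2. *Algorithm 2 runs in polynomial time. It achieves certification at strength $C\mu_{\rm cert}$ and discovery at strength $C\mu_{\rm disc}$.*

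*Both procedures have $\mathrm{FDP}\le q$ w.h.p. over $\mathcal P$, and neither uses $k$.*

**REMARK 4.1.** The semidefinite estimator works on a screened list. Its validity does not require that list to contain the support of $\theta^*$, and almost all the nonzero coefficients may be left out.

## 5. Lower Bounds via Hidden Common Neighbors.

**5.1. The Construction.** Let $V_1$ be the last $\lfloor p/2\rfloor$ indices and let $V_0$ be the others, including the response $0$. Let $J^t$ have entries $J^t_{0j}=J^t_{j0}=t$ for $j\in[k]$ and zeros elsewhere. We call $P^t=P_{J^t}$ a *star*. Its coefficient vector is $t\mathbf 1_{[k]}$.

In the Gaussian case, put $f(x)=x$ and $c_\nu=1$. In the Ising case, put $f(x)=\operatorname{sign}(x)$ and $c_\nu=\sqrt{2/\pi}$. For $w$ supported on $V_0$ and $\mathcal H\subseteq V_1$, define a law $Q_{t,w,\mathcal H}$ as follows. Draw $Z\sim P^t$. Then, for each $j\in\mathcal H$, replace $Z_j$ by $f(w^TZ+\zeta_j)$, with independent standard normal $\zeta_j$.

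**LEMMA 5.1** (Appendix C.1). *Fix $\eta>0$. Suppose that $kt^2\to0$ and*
$$k+\|w\|_0+|\mathcal H|\le s,\qquad s\|w\|_2^2\le n^{-\eta}. \tag{4}$$
*Put*
$$J=J^t+c_\nu(w\mathbf 1_{\mathcal H}^T+\mathbf 1_{\mathcal H}w^T)-c_\nu^2|\mathcal H|\,ww^T .$$
*Then $\|J\|\to0$, and $P_J\in\mathcal G$ for large $n$. The total variation distance between $2n$ draws from $P_J$ and $2n$ draws from $Q_{t,w,\mathcal H}$ tends to zero, uniformly under (4). The coefficients of $P_J$ satisfy*
$$\theta_j^*=(1+o(1))\big(t\,\mathbb 1\{j\le k\}-c_\nu^2|\mathcal H|\,w_0w_j\big)\qquad(j\in V_0\setminus\{0\}). \tag{5}$$

By (5), many weak common neighbors can create strong edges, or cancel existing ones exactly.

**5.2. The Statistical Limit.**

**THEOREM 5.1** (Appendix C.3). *Under Assumption 3, there is $c>0$ such that the following hold, whatever the running time.*

1. *No procedure achieves certification, and hence none achieves discovery, at strength $c\mu_{\rm stat}$.*
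2. *If $k\delta^2\to0$ and validity is defined with the FWER in place of the FDR, then no procedure achieves certification at strength $c\delta$.*

**5.3. The Computational Limits.** The next lemma produces data from $Q_{t,w,\mathcal H}$ without knowledge of $w$ or $\mathcal H$. We identify the columns of the input matrix with elements of $V_1$.

**LEMMA 5.2** (Appendix C.4). *Let $d'$ be polynomially bounded in $n$. Let $d\le\min\{d',n\}$, $N\le|V_1|$ and $kt^2\to0$. Let $T$ be a matrix with $d$ orthonormal columns and with rows indexed by $V_0\setminus\{0\}$. Given $t$ and $T$, a randomized polynomial-time map turns a $d'\times N$ sign matrix into $2n$ observations, with the following properties up to a uniform $o(1)$ error in total variation.*

1. *A uniform matrix gives independent draws from $P^t$.*
2. *A matrix that is $+1$ on $\mathcal K\times\mathcal H$ and uniform elsewhere gives independent draws from $Q_{t,w,\mathcal H}$, where*
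$$w=\alpha\Big(\frac{|\mathcal K|}{\sqrt{d'}},\;T\mathbf 1_{\mathcal K\cap[d]}\Big),\qquad \alpha=\frac1{\sqrt n\,\log^2n}. \tag{6}$$

**THEOREM 5.2** (Appendix C.5). *Suppose that Assumption 3 holds, and fix $\epsilon>0$.*

1. *Under Assumption 4, no polynomial-time procedure achieves discovery at strength $n^{-\epsilon}\mu_{\rm disc}$.*
2. *Under Assumption 5, no polynomial-time procedure achieves certification at strength $n^{-\epsilon}\mu_{\rm cert}$.*

**REMARK 5.1.** Glauber dynamics mixes in polynomial time for every Ising model in $\mathcal G$ [14]. The obstruction is therefore not caused by slow simulation. It applies in particular to Monte Carlo likelihood procedures with any polynomial computing budget.

## 6. $\ell_r$ Estimation.

For nearly orthogonal designs, the $\ell_r$ rate is $s^{1/r}\lambda$ [32]. Under eigenvalue conditions alone, a second term appears, and its size depends on the running time. We say that an estimator *attains* a rate if its $\ell_r$ error is at most that rate w.h.p. over $\mathcal P$.

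**THEOREM 6.1** (Appendix D). *Suppose that Assumptions 1–3 hold, and fix $2<r<\infty$.*

1. *Some estimator attains $C(s^{1/r}\lambda+\delta)$, and none attains $c(s^{1/r}\lambda+\delta)$.*
2. *A polynomial-time estimator attains $C\delta^{1-1/r}$. Under Assumption 4, none attains $n^{-\epsilon}\delta^{1-1/r}$, for any fixed $\epsilon>0$.*

**REMARK 6.1.** The ratio of the two rates has order $\min\{(s\lambda)^{1-2/r},\delta^{-1/r}\}$, which grows as a power of $n$. In the linear case, the hard designs are Gaussian and their covariance tends to the identity in operator norm.

## REFERENCES

[1] Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

[2] Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80 597–623.

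[3] Barber, R. F. and Candès, E. J. (2019). A knockoff filter for high-dimensional selective inference. *Ann. Statist.* 47 2504–2537.

[4] Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276 2582–2588.

[5] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57 289–300.

[6] Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41 1780–1815.

[7] Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *COLT*.

[8] Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*.

[9] Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. In *COLT*.

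[10] Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45 615–646.

[11] Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80 551–577.

[12] Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. *J. Amer. Statist. Assoc.* 118 2503–2520.

[13] d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* 49 434–448.

[14] Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182 1035–1051.

[15] Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45 2074–2101.

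[16] Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased lasso. *Electron. J. Stat.* 13 1212–1253.

[17] Javanmard, A. and Montanari, A. (2013). Nearly optimal sample size in hypothesis testing for high-dimensional regression. In *51st Allerton Conference* 1427–1434.

[18] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15 2869–2909.

[19] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*.

[20] Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41 2948–2978.

[21] Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *J. Amer. Statist. Assoc.* 116 984–998.

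[22] Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43 1089–1116.

[23] Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.* 10 1829–1873.

[24] Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27 538–557.

[25] Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45 158–195.

[26] Ravikumar, P., Wainwright, M. J. and Lafferty, J. D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38 1287–1319.

[27] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43 991–1026.

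[28] van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42 1166–1202.

[29] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[30] Wei, H., Lei, X. and Zhang, H. (2022). Inference and FDR control for simulated Ising models in high-dimension. arXiv:2202.05612. Revised, with Y. Han, as *High-dimensional inference and FDR control for simulated Markov random fields*.

[31] Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. Preprint.

[32] Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *J. Mach. Learn. Res.* 11 3519–3540.

[33] Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76 217–242.

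[34] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*.

## APPENDIX A: PROOFS OF THEOREM AND LEMMAS IN SECTIONS 2 AND 3

**A.1. Proof of Lemma 2.1.** In the Gaussian case, the covariance $(I-J)^{-1}$ has spectrum in $[8/9,8/7]$. The noise variance is at most $8/7$, and $\|\theta^*\|_2\le1/7$. All the claims follow.

In the Ising case, $\|\theta^*\|_2\le1/8$, and the noise bound is Hoeffding's lemma. For the design we use the decomposition of [4]. Put $A=J+I/4$, so that $I/8\preceq A\preceq3I/8$. Let $\phi=AZ+A^{1/2}G$, with an independent standard normal vector $G$.

The joint density of $(Z,\phi)$ is proportional to $\exp(\phi^Tz-\phi^TA^{-1}\phi/2)$. Given $\phi$, the spins are therefore independent with means $\tanh\phi_j$. The law of $\phi$ is symmetric, and its negative log-density has Hessian at least $A^{-1}-I\succeq\frac53I$.

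The function $v^T\tanh\phi$ is centered and $\|v\|_2$-Lipschitz. Concentration for strongly log-concave laws gives $Ee^{v^T\tanh\phi}\le e^{\|v\|_2^2/2}$. Hoeffding's lemma, applied given $\phi$, then gives $Ee^{v^TZ}\le e^{\|v\|_2^2}$.

Finally, $E\phi_j^2\le3/5$ by the Brascamp–Lieb inequality. Hence
$$\operatorname{Var}(v^TZ)\ge\sum_jv_j^2E(1-\tanh^2\phi_j)\ge\tfrac25\|v\|_2^2.\qquad\square$$

**A.2. Proof of Lemma 3.1.** By Assumption 2 and the Cauchy–Schwarz inequality, there is a constant $M$ such that, for all unit $v$ and all $\|\theta\|_2\le K+1$,
$$E\big[\mathbb 1\{|X^T\theta|\le M\}\min\{(X^Tv)^2,M^2\}\big]\ge\frac1{2K^2}. \tag{7}$$

Let $S^*$ be the support of $\theta^*$, of size $s^*$. Let $g$ be the error of the penalized estimator before truncation. Bernstein's inequality gives $\|\nabla\mathcal L(\theta^*)\|_\infty\le C_1\lambda/4$ w.h.p. Convexity and the approximate optimality conditions then give
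$$0\le g^T\{\nabla\mathcal L(\theta^*+g)-\nabla\mathcal L(\theta^*)\}\le C_1\lambda\big(\tfrac32\|g_{S^*}\|_1-\tfrac12\|g_{S^{*c}}\|_1\big).$$

Suppose that $g\ne0$. Put $v=g/\|g\|_2$ and $t=\min\{\|g\|_2,1\}$. The last display gives $\|v\|_1\le4\sqrt s$. By monotonicity of the gradient, it also gives
$$\tfrac32C_1\lambda\sqrt{s^*}\ge v^T\{\nabla\mathcal L(\theta^*+tv)-\nabla\mathcal L(\theta^*)\}\ge t\,\psi'(2M)\,A_n(v).$$
Here $A_n(v)$ is the sample average of the variable in (7), at $\theta=\theta^*$. The second inequality follows by clipping each $X_i^Tv$ to $[-M,M]$.

The map $x\mapsto\min\{x^2,M^2\}$ is $2M$-Lipschitz and vanishes at zero. Symmetrization and contraction therefore yield
$$E\sup_{\|v\|_1\le4\sqrt s}|A_n(v)-EA_n(v)|\le C\sqrt s\,\lambda\to0.$$
So w.h.p. $A_n(v)\ge1/(4K^2)$ and $t\le C\lambda\sqrt{s^*}<1$. This bounds $\|g\|_2$. Since $\theta^*$ is $s$-sparse, keeping the $s$ largest entries at most doubles the error. $\square$

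**A.3. Proof of Lemma 3.2.** Condition on the first half of the data, on the event of Lemma 3.1. Then $\hat\theta$ and $\mathcal T$ are fixed, and $\|\hat\theta\|_2\le K+1$. By (7), the matrix $H=E[\psi'(X^T\hat\theta)XX^T]$ satisfies $H\succeq cI$.

Take $\Gamma$ with rows $\gamma_i=\Pi H^{-1}X_i$, and put $z_i=\psi'(X_i^T\hat\theta)X_i$. Both vectors have bounded sub-Gaussian norm, and $E\gamma_iz_i^T=\Pi$. Thus
$$R=\frac1n\sum_i(\gamma_iz_i^T-E\gamma_iz_i^T).$$

*Program (2).* For unit vectors $u,v$ and $0<x\le1$, Bernstein's inequality gives
$$P(|u^TRv|>x)\le2e^{-cnx^2},\qquad P(\|\Gamma u\|_2>C\sqrt n)\le e^{-n}.$$
We have $|\mathcal U_L|\le(2p+1)^s$. Taking a $1/2$-net of the unit sphere on each support of size $2s$ gives at most $(5p)^{2s}$ vectors $v$. A union bound with $x=C\sqrt\delta$ proves (2).

*Program (3).* Since $D\le n$, we have $\|\Gamma\|\le C\sqrt n$ w.h.p. For a unit vector $v$,
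$$E\|Rv\|_2^2=\frac1n\sum_{e=1}^D\operatorname{Var}(\gamma_{1e}\,z_1^Tv)\le\frac{CD}n .$$
It therefore suffices to bound the entries of $B=R^TR-E(R^TR)$.

Fix $j,l\in[p]$. Let $a_i,b_i\in\mathbb R^D$ be the centered versions of $\gamma_iz_{ij}$ and $\gamma_iz_{il}$. Then
$$n^2B_{jl}=\sum_i(a_i^Tb_i-Ea_i^Tb_i)+\sum_{i\ne i'}a_i^Tb_{i'} .$$
Write $\|\cdot\|_*$ for the $L^{\log p}$ norm of a random variable. We have $\|a_i^Tb_i\|_*\le CD\log^2p$. By the Marcinkiewicz–Zygmund inequality, the first sum has norm at most
$$CD\sqrt n\,\log^{5/2}p\le Cn\sqrt D\log p,$$
because $D\log^3p\le s\log^3p\le n$ for large $n$.

The second sum equals $4E_I(A_I^TB_I)$, where $I$ is a uniform random subset of $[n]$, $A_I=\sum_{i\in I}a_i$ and $B_I=\sum_{i\notin I}b_i$. For fixed $I$, these two vectors are independent. Bernstein's inequality, applied given $B_I$, shows that
$$\|A_I^TB_I\|_*\le C\sqrt{n\log p}\;\big\|\,\|B_I\|_2\big\|_* .$$
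Applying it to each coordinate of $B_I$, and then using Minkowski's inequality, bounds the last factor by $C\sqrt{Dn\log p}$.

Together these bounds give $\|B_{jl}\|_*\le C\sqrt D\,\lambda^2$. By Markov's inequality, $|B_{jl}|$ exceeds $e^3$ times this bound with probability at most $p^{-3}$. A union bound over $j,l$ completes the proof. $\square$

**A.4. Proof of Theorem 3.1.** Put $h=\hat\theta-\theta^*$. It is $2s$-sparse, and $\|h\|_2\le C\sqrt\delta$ w.h.p. This gives part 1.

Since $|\psi''|\le1$, a Taylor expansion around $\hat\theta$ in (1) gives
$$\tilde\theta-\Pi\theta^*=\frac1n\Gamma^T\boldsymbol\varepsilon+\Delta,\qquad \Delta=-Rh+\frac1n\Gamma^T\xi,\qquad |\xi_i|\le\tfrac12(X_i^Th)^2 .$$
The vector $h$ is independent of $\mathbf X$. Chebyshev's inequality therefore gives $\|\xi\|_2\le C\sqrt n\,\delta$ w.h.p.

The weights depend only on $\hat\theta$ and $\mathbf X$, and their columns have length at most $C_2\sqrt n$. The conditional noise bound gives $\|\Gamma^T\boldsymbol\varepsilon/n\|_\infty\le C\lambda$ w.h.p. It remains to bound the ordered entries of $\Delta$.

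Under (2), every $u\in\mathcal U_L$ satisfies
$$|u^T\Delta|\le\|R^Tu\|_{2,2s}\|h\|_2+\frac1n\|\Gamma u\|_2\|\xi\|_2\le C\delta .$$
For $\ell\le L$, let $u$ carry the signs of the $\ell$ largest absolute entries of $\Delta$. Then $\sqrt\ell\,|\Delta|_{(\ell)}\le C\delta$. For $\ell>L$, use $|\Delta|_{(\ell)}\le|\Delta|_{(L)}$. This proves part 2.

Under (3),
$$\|Rh\|_2^2\le\frac{C_2D}n\|h\|_2^2+\|B\|_{\max}\|h\|_1^2\le C\Big(\frac Dn+\sqrt D\,\delta\Big)\delta\le C\sqrt D\,\delta^2,$$
where we used $D/n\le s/n\le\delta$. Also $\|\Gamma^T\xi/n\|_2\le C\delta$. Hence $\|\Delta\|_2\le CD^{1/4}\delta$, which proves part 3. $\square$

## APPENDIX B: PROOFS OF THEOREM AND LEMMA IN SECTION 4

**B.1. Proof of Lemma 4.1.** For $x>0$, at most $\lceil x\rceil-1<x$ coordinates have error above $\rho(x)$. Every null coordinate in $S(t)$ has error above $\rho(q't)$. So $|S(t)|\ge t$ implies $\mathrm{FDP}\le q'$.

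Put $t_0=\lceil k_1/2\rceil$. Each of the given coordinates belongs to $S(t_0)$ unless its error exceeds $\rho(q't_0)$. There are fewer than $q't_0$ exceptions, hence at most $t_0-1$. Thus $|S(t_0)|\ge k_1-t_0+1\ge t_0$. The sets $S(t)$ increase with $t$, so the output contains $S(t_0)$. It misses at most $q't_0\le q'k_1$ of the given coordinates. $\square$

**B.2. Proof of Theorem 4.1.** Work on the events of Lemma 3.1 and Theorem 3.1. Lemma 4.1 bounds the FDP of each run of Algorithm 1. A union of three sets, each with FDP at most $q/3$, has FDP at most $q$. Both procedures are therefore valid.

Each profile satisfies $\rho(ax)\le a^{-1/2}\rho(x)$ for $0<a\le1$. Suppose that $|S_\mu|\ge k$, and apply Lemma 4.1 with $k_1=|S_\mu|$. An estimator on $[p]$ then succeeds once $\mu\ge C\rho(k)$. This proves part 1. Applied to $\hat\theta$ and to the order-one estimator, it proves the discovery claim in part 2, since $\lambda\le\delta$.

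For certification, the run with $\hat\theta$ already handles $\mu\ge C\sqrt{\delta/k}$. Suppose instead that $\mu\ge C'(\lambda+\delta k^{-1/4})$ and $|S_\mu|=\|\theta^*\|_0=k$. Lemma 3.1 gives $\|h\|_2^2\le Ck\lambda^2$.

The screened list thus has at most $Ck$ null members, so $D\le(C+1)k$. The number of signals outside it is at most $Ck\lambda^2/(\mu-\lambda)^2$, which is at most $qk/2$ for large $C'$. Hence the list contains at least $k/2$ signals.

The third profile at $x=qk/12$ is at most $C(\lambda+\delta k^{-1/4})$. For large $C'$, Lemma 4.1 shows that at most $qk/3$ signals in the list are missed. In total, at most $qk$ signals are missed. $\square$

## APPENDIX C: PROOFS OF THEOREMS AND LEMMAS IN SECTION 5

**C.1. Proof of Lemma 5.1.** Put $m=|\mathcal H|$ and $\sigma=\|w\|_2$. Then
$$\|J\|\le|t|\sqrt k+2\sqrt m\,\sigma+m\sigma^2\to0 .$$
The degree bound follows from (4), and (5) is read from row $0$ of $J$.

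Let $W=w^TZ$ and $U=\sum_{j\in\mathcal H}Z_j$. These are independent under $P^t$, and
$$\frac{dP_J}{dP^t}\propto e^F,\qquad F=c_\nu WU-\tfrac12c_\nu^2mW^2 .$$
Write $Q=Q_{t,w,\mathcal H}$. In the Gaussian case, $dQ/dP^t=\prod_{j\in\mathcal H}e^{Z_jW-W^2/2}=e^F$. So $Q=P_J$.

In both cases, Lemma 2.1 gives
$$E_{P^t}e^{xW^2}\le(1-4x\sigma^2)^{-1/2}\le e^{4x\sigma^2}\qquad(0\le x\sigma^2\le1/8). \tag{8}$$

In the Ising case, $dQ/dP^t=\prod_{j\in\mathcal H}2\Phi(Z_jW)$, where $\Phi$ is the normal distribution function. The odd part of $\log2\Phi(x)$ is $c_\nu x+O(|x|^3)$, and its even part is $-c_\nu^2x^2/2+O(x^4)$. These bounds hold on the whole line, because $|\log2\Phi(x)|\le C(1+x^2)$. Hence
$$\Big|\log\frac{dQ}{dP^t}-F\Big|\le C(|U||W|^3+mW^4).$$
Let $\mathcal E=\{|W|\le\sigma\log n,\ |U|\le\sqrt m\log n\}$. Since $m\sigma^2\le n^{-\eta}$, the right side is at most $\sigma^2$ on $\mathcal E$ for large $n$. Also $P^t(\mathcal E^c)\le Ce^{-c\log^2n}$.

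Both densities have bounded second moments under $P^t$. Indeed, (8) gives
$$E(dQ/dP^t)^2=E\{1+(2\Phi(W)-1)^2\}^m\le Ee^{mW^2}\le2,\qquad Ee^{2F}\le Ee^{2mW^2}\le2,$$
while Jensen's inequality gives $Ee^F\ge e^{-m\sigma^2}$. By Cauchy–Schwarz, $\mathcal E^c$ has probability $o(1/n)$ under both $Q$ and $P_J$.

Conditioned on $\mathcal E$, the two laws have a log-likelihood ratio with oscillation at most $2\sigma^2$. Their Kullback–Leibler divergence is at most $\sigma^4/2$, by Hoeffding's lemma. Pinsker's inequality bounds the distance between the $2n$-fold products by $\sqrt n\,\sigma^2+o(1)$. This tends to zero, because $\sqrt n\,\sigma^2\le s\sigma^2\le n^{-\eta}$. $\square$

**C.2. A Technical Lemma.**

**LEMMA C.1.** *Let $1\le\ell\le s$. Draw the data from a star with coupling $t=\lambda/6$, whose leaves form a uniform $\ell$-subset $\mathcal S$ of $[p]$. For large $n$, every procedure satisfies*
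$$P\big(|\hat S|\le2\ell,\ |\hat S\cap\mathcal S|\ge\ell/2\big)\le1/4 .$$

*Proof.* These stars belong to $\mathcal G$ for large $n$. Put $x=\ell t^2$, which tends to zero. The divergence of one observation from the product law $P^0$ is $x/(1-x)+\frac12\log(1-x)$ in the Gaussian case. It is $\ell(t\tanh t-\log\cosh t)$ in the Ising case. Both are at most $x$.

If the data come from $P^0$ and are independent of $\mathcal S$, the event has probability at most $2^{2\ell}(\ell/p)^{\ell/2}\le p^{-\ell/4}$. By data processing for the divergence, its actual probability is at most
$$\frac{2n\ell t^2+\log2}{(\ell/4)\log p}=\frac29+o(1).\qquad\square$$

**C.3. Proof of Theorem 5.1.** Let $u$ be a unit vector supported on $[k]$, and put $w=c_0\lambda(e_0+u)$. Let $\mathcal H$ be a uniform subset of $V_1$ of size $m=\lfloor s/2\rfloor$. Then (4) holds for some $\eta>0$.

We first show that, for small $c_0$ and $kt^2\to0$,
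$$\big\|E_{\mathcal H}P_J^{\otimes2n}-(P^t)^{\otimes2n}\big\|_{\rm TV}\to0 . \tag{9}$$
By Lemma 5.1 we may replace $P_J$ by $Q_{t,w,\mathcal H}$. We may also reveal the coordinates in $V_1$ before $f$ is applied, since this can only increase the distance. The likelihood ratio is then a product of Gaussian shifts.

Let $\mathcal H'$ be an independent copy of $\mathcal H$. By (8), the second moment of the mixture likelihood ratio is
$$E_{\mathcal H,\mathcal H'}\big(E_{P^t}e^{|\mathcal H\cap\mathcal H'|W^2}\big)^{2n}\le E\,p^{16c_0^2|\mathcal H\cap\mathcal H'|}\le\Big(1+\frac{m}{|V_1|}p^{16c_0^2}\Big)^m\le\exp\big(s^2p^{16c_0^2-1}\big).$$
The middle inequality uses $P(A\subseteq\mathcal H')\le(m/|V_1|)^{|A|}$. The right side tends to one if $16c_0^2<1-2a_s/a_p$. This proves (9).

*Part 1.* Suppose that a procedure achieves certification at strength $c\mu_{\rm stat}$, with $c$ small. Pass to a subsequence on which one of the two terms of $\mu_{\rm stat}$ is always the larger.

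If $\lambda$ is larger, the procedure succeeds on every star with $k$ leaves and coupling $\lambda/6$. Validity gives $P(\mathrm{FDP}>1/2)\le2q+o(1)$. The event in Lemma C.1, with $\ell=k$, then has probability at least $1-2q-o(1)$. This is a contradiction.

If $\delta/\sqrt k$ is larger, take $u=k^{-1/2}\mathbf 1_{[k]}$ and $t=c_\nu^2mc_0^2\lambda^2/\sqrt k\asymp\delta/\sqrt k$. Under $P^t$, success and validity give
$$E\,\frac{|\hat S\cap[k]|}{\max\{|\hat S|,1\}}\ge1-q-o(1).$$
By (5), all of $[k]$ is null under each $P_J$. By (9), the average FDR over these laws is at least $1-q-o(1)$. This contradicts validity.

*Part 2.* Take $t=c_\nu^2mc_0^2\lambda^2\asymp\delta$, so that $kt^2\to0$. If the procedure succeeds w.h.p. under $P^t$, some $j\in[k]$ is selected with probability at least $1-q-o(1)$. Take $u=e_j$. Coordinate $j$ is then null under each $P_J$. By (9), the average FWER is at least $1-q-o(1)$. $\square$

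**C.4. Proof of Lemma 5.2.** Put $\tau=1/\log n$ and $\tau'=\sqrt2\,\tau$. Let $\varphi$ be the standard normal density.

*Step 1: Gaussian entries.* Let $I=\{z:|z-\tau'/2|\le(\log2)/\tau'\}$. Independently replace each sign $\xi$ by a draw from the density
$$\varphi(z)+\xi\{\varphi(z-\tau')-\varphi(z)\}\mathbb 1_I(z).$$
This function lies between $0$ and $2\varphi$. It integrates to one, by reflection about $\tau'/2$. Rejection sampling, stopped after $n$ trials, implements the draw with negligible error.

A uniform sign gives exactly $N(0,1)$. The sign $+1$ gives $N(\tau',1)$ up to $e^{-c\log^2n}$ in total variation. There are polynomially many entries, so the total error is $o(1)$.

*Step 2: a row for the response.* Add and subtract one independent standard Gaussian matrix, and divide by $\sqrt2$. This gives two independent Gaussian matrices with mean $\tau\mathbf 1_{\mathcal K}\mathbf 1_{\mathcal H}^T$ and unit variances.

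Form a matrix $M$ with rows $0,\dots,d$. Row $0$ is the sum of all rows of the first copy, divided by $\sqrt{d'}$. The other rows are the first $d$ rows of the second copy. Then
$$M=g\mathbf 1_{\mathcal H}^T+G,\qquad g=\tau\big(|\mathcal K|/\sqrt{d'},\ \mathbf 1_{\mathcal K\cap[d]}\big),$$
where $G$ is a standard Gaussian matrix. In the uniform case, $g=0$.

*Step 3: the observations.* Draw $2n$ independent observations from $P^t$, which is easy for a star. Let $\mathbf Z_0$ hold their coordinates in $V_0$. Put $\bar T=\operatorname{diag}(1,T)$ and $A=\tau n^{-1/2}\mathbf Z_0\bar T$.

The rows of $\mathbf Z_0\bar T$ are independent and sub-Gaussian, in dimension at most $n+1$. Hence $\|A\|\le C\tau\le1/2$ w.h.p. On this event, compute a Cholesky factor $A'$ with $A'A'^T=I-AA^T$. With a fresh standard Gaussian matrix $G'$, put
$$\Xi=AM+A'G' .$$
Given $\mathbf Z_0$, the matrix $AG+A'G'$ has independent standard normal entries. Moreover, $Ag=\mathbf Z_0w$ for the vector $w$ in (6). So $\Xi$ equals $\mathbf Z_0w\mathbf 1_{\mathcal H}^T$ plus independent standard noise.

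Replace the $N$ designated columns of the data by $f(\Xi)$, applied entrywise. The result has the stated law. $\square$

**C.5. Proof of Theorem 5.2.** If $a_k=0$, all three thresholds have order $\delta$, and Theorem 5.1 applies. Assume that $a_k>0$.

*Part 1.* Put $a=\min\{a_k,1-a_s\}$, so that $\mu_{\rm disc}\le\delta\sqrt{n^a/k}$. Fix a rational $\eta$ with $0<\eta<\min\{a,a_s-a_k,\epsilon/5\}$.

Take a planted clique instance with $2s^2$ vertices and clique size $\lfloor2sn^{-\eta}\rfloor$. Assumption 4 covers these sizes. The edges between the two halves of the vertex set form a sign matrix with $d'=N=s^2$.

Put $d=\lfloor sn^a/2\rfloor$ and $\kappa=n^{a-\eta}/2$. Then $d\le\min\{d',n\}$. In the planted case, Chebyshev's inequality for hypergeometric variables gives
$$|\mathcal K|,\ |\mathcal H|=(1+o_p(1))\,sn^{-\eta},\qquad |\mathcal K\cap[d]|=(1+o_p(1))\,\kappa .$$

Let $b=\lceil2k/\kappa\rceil$. Let the columns of $T$ be the normalized indicators of $d$ disjoint blocks of size $b$. These fit in $V_0\setminus\{0\}$, because $db=O(skn^\eta)=o(p)$. Apply Lemma 5.2 with $t=0$.

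In the planted case, the vector $T\mathbf 1_{\mathcal K\cap[d]}$ w.h.p. has between $k$ and $4k$ nonzero entries, all equal to $b^{-1/2}$. Also
$$s\|w\|_2^2\le Cs\alpha^2n^{a-\eta}\le n^{-\eta}.$$
So (4) holds. By Lemma 5.1, the data are within $o(1)$ of a mixture of samples from laws in $\mathcal G$. By (5), each of these laws has at least $k$ coefficients with
$$|\theta_j^*|\ge c\,sn^{-\eta}\cdot\alpha^2n^{-\eta}\sqrt{\kappa/k}\ge n^{-3\eta}\mu_{\rm disc}. \tag{10}$$

A procedure that achieves discovery at strength $n^{-\epsilon}\mu_{\rm disc}$ thus returns a nonempty set w.h.p. In the uniform case $\theta^*=0$, and validity bounds the probability of a nonempty set by $q+o(1)$. This gives a test with advantage at least $1-q-o(1)$, contrary to Assumption 4.

*Part 2.* Put $\mu'=\mu_{\rm cert}-\lambda$. Both $\mu'$ and $\lambda$ are powers of $n$ up to logarithmic factors. If $\mu'\le n^{o(1)}\lambda$, Theorem 5.1 applies. We may therefore assume $\mu_{\rm cert}\le2\mu'$.

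Now put $a=\min\{a_k/2,1-a_s\}$, so that $\mu'\le\delta\sqrt{n^a/k}$. Fix a rational $\eta$ with $0<\eta<\min\{a,\epsilon/3\}$. Choose $b=5^e\asymp kn^{\eta-a}$ with $e$ an integer, and set
$$\kappa=\lfloor k/b\rfloor,\qquad d=d'=\kappa\lfloor n^a\rfloor,\qquad N=|V_1|,\qquad m=\lfloor s/2\rfloor .$$
Then $\kappa\asymp n^{a-\eta}$, $\kappa^2/d\asymp n^{-\eta}$ and $d\le n$. Assumption 5 covers a $\kappa\times m$ submatrix of a $d\times N$ matrix.

Choose $\kappa$ disjoint blocks of size $b$ inside $[k]$. They cover all but $o(k)$ indices. Identify each block with $\mathbb F_5^e$. For $v\ne0$, define a vector on the block by
$$T_v(x)=\frac{1-5\cdot\mathbb 1\{v\cdot x=0\}}{2\sqrt b}.$$
This is a unit vector with mean zero. If $v$ and $v'$ are not proportional, then $v\cdot x$ and $v'\cdot x$ are independent for uniform $x$, so $T_v$ and $T_{v'}$ are orthogonal.

Each block thus carries $(b-1)/4$ orthonormal vectors. This exceeds $\lfloor n^a\rfloor$, because $b\ge cn^{a+\eta}$. Let $T$ consist of $\lfloor n^a\rfloor$ such vectors from each block.

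In (6), the value $w_0=\alpha\kappa/\sqrt d$ is now deterministic. Apply Lemma 5.2 with
$$t=c_\nu^2\,m\,w_0\,\frac{\alpha}{2\sqrt b}\asymp\frac{sn^{-\eta}}{n\log^4n}\sqrt{\frac{n^a}k}.$$
Then $kt^2\to0$ and $t\ge n^{-2\eta}\mu'\ge n^{-\epsilon}\mu_{\rm cert}$. Condition (4) holds, since $\|w\|_0\le k+1$ and $s\|w\|_2^2\le Cs\alpha^2\kappa\le n^{-\eta}$.

In the planted case, $\mathcal K$ selects $\kappa$ columns of $T$ uniformly. The numbers selected in any two blocks converge to independent Poisson variables of mean one. By Chebyshev's inequality, the proportion of blocks with exactly one selected column tends in probability to $\exp(-1)$.

In such a block, four fifths of the entries of $w$ equal $\alpha/(2\sqrt b)$. By (5), the corresponding coefficients are exactly zero. Since $0.8\exp(-1)>1/4$, w.h.p. at least $k/4$ indices in $[k]$ are null.

Suppose that a polynomial-time procedure achieves certification at strength $n^{-\epsilon}\mu_{\rm cert}$. From its output, compute
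$$F=\frac{(|\hat S\cap[k]|-3k/4)_+}{\max\{|\hat S|,1\}}\in[0,1].$$
In the planted case, $F\le\mathrm{FDP}$ w.h.p. Hence $EF\le q+o(1)$.

In the uniform case, the data follow $P^t$, and w.h.p. $|\hat S\cap[k]|\ge(1-q)k$. On this event,
$$F\ge\Big(1-\frac3{4(1-q)}\Big)(1-\mathrm{FDP}).$$
Hence $EF\ge1/4-q-o(1)$. The test that accepts with probability $F$ has advantage at least $1/4-2q-o(1)$. As $q<1/8$, this contradicts Assumption 5. $\square$

## APPENDIX D: PROOF OF THEOREM 6.1

*Part 1, upper bound.* Let $\tilde\theta$ be the order-$s$ estimator, and let $\bar\theta$ keep its $s$ largest absolute entries. Let $A$ be the union of the supports of $\bar\theta$ and $\theta^*$. On $A$, the vector $\bar\theta$ is a best $s$-sparse approximation of $\tilde\theta$ in $\ell_r$. By Theorem 3.1, w.h.p.
$$\|\bar\theta-\theta^*\|_r\le2\|(\tilde\theta-\theta^*)_A\|_r\le C\Big\{\sum_{\ell\le2s}\big(\lambda+\delta\ell^{-1/2}\big)^r\Big\}^{1/r}\le C(s^{1/r}\lambda+\delta).$$
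The last step uses $r>2$.

*Part 1, lower bound.* Consider the stars of Lemma C.1 with $\ell=s$. If the $\ell_r$ error is at most $s^{1/r}t/4$, then at most $s/2$ coordinates have error $t/2$ or more. Thresholding the absolute entries at $t/2$ would then contradict that lemma. So $cs^{1/r}\lambda$ cannot be attained along any subsequence.

Next use (9) with $k=1$, $u=e_1$ and $t=c_\nu^2mc_0^2\lambda^2$. The first coefficient is $t\asymp\delta$ under the star and zero under the mixture. So $c\delta$ cannot be attained along any subsequence either. The lower bound follows.

*Part 2, upper bound.* Let $\tilde\theta$ be the order-one estimator. W.h.p. each interval $[\tilde\theta_j-2C_3\delta,\tilde\theta_j+2C_3\delta]$ contains $\theta_j^*$. Let $\bar\theta_j$ be the point of this interval nearest to $\hat\theta_j$. Then
$$|\bar\theta_j-\theta_j^*|\le\min\{|\hat\theta_j-\theta_j^*|,\,4C_3\delta\},$$
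and so
$$\|\bar\theta-\theta^*\|_r^r\le(4C_3\delta)^{r-2}\|\hat\theta-\theta^*\|_2^2\le C\delta^{r-1}.$$

*Part 2, lower bound.* Use the first reduction of Appendix C.5 with $a_k=1-a_s$. In the uniform case, $\theta^*=0$. In the planted case, (10) gives w.h.p.
$$\|\theta^*\|_r\ge k^{1/r}n^{-3\eta}\mu_{\rm disc}\ge n^{-4\eta}\delta^{1-1/r},$$
where $5\eta<\epsilon$. Suppose that a polynomial-time estimator attained $n^{-\epsilon}\delta^{1-1/r}$. Checking whether its $\ell_r$ norm exceeds this value would distinguish the two cases with advantage $1-o(1)$. This contradicts Assumption 4. $\square$
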